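\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A polynomial-time approximation scheme for linear Gaussian control with a general reward accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon control with linear transitions, Gaussian noise, noisy observations, and quadratic rewards accumulated by a general associative operation. The objective is then the expectation of a nonincreasing function $\rho$ of the total quadratic cost. Riccati equations solve this problem when $\rho$ is linear or exponential. Otherwise the general method is dynamic programming on an enlarged state space, at a cost exponential in the dimension. We prove that every such system can be replaced, up to an error $\eps$ in the attainable cost distributions, by a problem with $\poly(1/\eps)$ scalar variables, whatever its dimension and horizon. For every nonincreasing $\rho$ with values in $[0,1]$, we then compute a policy within $\eps$ of the optimum over all nonlinear, history-dependent policies in $\poly(N)+2^{\poly(1/\eps)}$ operations, where $N$ is the size of the system. We assume neither stability of the system nor convexity or continuity of $\rho$. The result covers the probability of meeting a budget and has a counterpart for conditional value-at-risk. The exact solution for multiplicative rewards is the tool that removes all regularity assumptions on $\rho$.
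\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision process with horizon $T$, a controller chooses an action $a_t$ at each time, receives a reward $R^t(s_t,a_t)$ depending on the state $s_t$, and usually maximizes the expected sum of the rewards. Yao and Sun~\cite{YaoSun} proposed to replace the sum by any commutative and associative operation $\oplus$, which gives the problem
\begin{equation}\label{general}
\sup_\pi\ \E\left[R^0\oplus R^1\oplus\cdots\oplus R^T\right].
\end{equation}
For linear transitions with Gaussian noise they treated two cases. Addition of quadratic rewards gives the linear quadratic regulator. Multiplication of exponentiated quadratic rewards gives a noise-dependent linear policy, which is the risk-seeking case of Jacobson's solution~\cite{Jacobson}, extended to noisy observations by Whittle~\cite{Whittle}. The question behind their work is how far solvability extends among accumulations.

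With the natural quadratic rewards for $\oplus$, problem~(\ref{general}) becomes the maximization of $\E\rho(C)$, where $C$ is the total quadratic cost and $\rho$ is nonincreasing. Exact recursions are not to be expected: already for finite processes, dynamic programming on the state alone optimizes only linear and exponential utilities~\cite{Marthe}. The general remedy is to add the accumulated cost to the state~\cite{BR14}, and with noisy observations the state becomes a probability measure~\cite{BR17}. Discretizing these recursions takes time at least exponential in the dimension. Scalable results for linear systems give an upper bound on conditional value-at-risk~\cite{CL}, large-deviation asymptotics~\cite{CKL}, or solutions and bounds for stagewise and nested risk criteria~\cite{Tsiamis,SV}. We know of no earlier method that reaches an arbitrary precision for a general $\rho$ in time polynomial in the dimension.

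We give such a method. For every nonincreasing $\rho$ with values in $[0,1]$ it returns a policy $\hat\pi$ with
\begin{equation}\label{headline}
\E\rho(C^{\hat\pi})\ \ge\ \sup_\pi\E\rho(C^\pi)-\eps
\end{equation}
in $\poly(N)+2^{\poly(1/\eps)}$ operations (Theorem~\ref{thm_alg}). Both polynomials are absolute. They do not depend on $\rho$, on the norms or conditioning of the matrices, or on any stability or mixing property. The reason is structural: as far as the distribution of its cost is concerned, every linear quadratic Gaussian problem is close to one with a bounded number of stages, decisions and noise variables (Theorem~\ref{thm_red}).

Two earlier lines of work are close in spirit. De, Diakonikolas and Servedio~\cite{DDS} compress a fixed number of Gaussian quadratic forms to a few variables and a Gaussian remainder. They have no decisions, whereas our compression must preserve the order in which information arrives and must hold for all policies at once. Limiting the number of adaptive steps underlies approximation schemes for stochastic knapsack and related discrete programs~\cite{BGK,FLX}. Our way of limiting it is a quantitative form of Erdos's density theorem for nest algebras~\cite{Erdos}.

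Section~\ref{sec_acc} attaches quadratic rewards to an accumulation. Section~\ref{sec_exact} recalls the additive and multiplicative solutions in the form that we need. The reduction to bounded size is proved in Sec.~\ref{sec_red} and the approximation scheme in Sec.~\ref{sec_alg}. Section~\ref{sec_con} concludes.

\section{Quadratic rewards for a general accumulation}
\label{sec_acc}

Call a nonincreasing function $\rho:[0,\infty)\to\mathbb R$ a \emph{scale} of $\oplus$ if $\rho(u+u')=\rho(u)\oplus\rho(u')$. The corresponding quadratic rewards are
\begin{equation}
R^t(s_t,a_t)=\rho\left(s_t^\intercal U_ts_t+a_t^\intercal W_ta_t\right),\qquad U_t\succeq0,\quad W_t\succ0,
\end{equation}
and they accumulate to
\begin{equation}\label{cost}
R^0\oplus\cdots\oplus R^T=\rho(C),\qquad C=\sum_{t=0}^T\left(s_t^\intercal U_ts_t+a_t^\intercal W_ta_t\right).
\end{equation}
The two models of Ref.~\cite{YaoSun} have $\rho(u)=-u$ and $\rho(u)=e^{-\kappa u}$. The operation $rr'/(r+r'-rr')$ has the scale $1/(1+u)$, and $\max(r+r'-1,0)$ has the scale $(1-u)_+$.

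Scales exist in great generality. Suppose that the rewards range over an interval whose largest point is neutral for $\oplus$, and that $\oplus$ is continuous and strictly increasing in each argument. By Acz\'el's theorem~\cite{Aczel}, there is a scale that maps $[0,\infty)$ bijectively onto this interval. Conversely, every strictly decreasing $\rho$ is a scale of a commutative and associative operation on its range. The idempotent operation $\min$ has only trivial scales and is outside our scope.

From now on $\rho$ is any nonincreasing function, extended by $\rho(u)=\rho(0)$ for $u<0$. This includes the indicator of $\{u\le u_0\}$, for which $\E\rho(C)$ is the probability of meeting the budget $u_0$.

\section{The additive and multiplicative solutions}
\label{sec_exact}

\subsection{Linear transitions with noisy observations}

The states and observations obey
\begin{equation}\label{model}
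s_{t+1}=A_ts_t+B_ta_t+\xi_t,\qquad o_t=H_ts_t+\xi'_t.
\end{equation}
The vectors $s_0,\xi_t,\xi'_t$ are jointly Gaussian with any given mean and covariance, possibly singular. Full observation is a special case. A \emph{policy} $\pi$ chooses $a_t$ as a Borel function of $o_0,\dots,o_t$ and of a random seed independent of the noise. Its cost~(\ref{cost}) is $C^\pi$, and $\OPT(\rho)=\sup_\pi\E\rho(C^\pi)$. The size $N$ is the total number of scalar components of all states, actions and observations.

As in Ref.~\cite{DDS}, we count operations on real numbers and treat the singular value decomposition as a polynomial-time primitive. An evaluation of $\rho$ or of the standard normal distribution function $\Phi$ is one operation. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_2=(\E Z^2)^{1/2}$. All constants in $O(\cdot)$ are absolute.

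\subsection{Additive rewards and a normal form}

Let $s^0,o^0$ be the states and observations under zero actions. Since $o_t-o^0_t$ is a linear function of $a_{<t}$, induction shows that a policy can equally be described as a function of $o^0_{\le t}$ and the seed. Apply Gram--Schmidt to the centered components of $o^0_0,\dots,o^0_T$ and then to those of $s^0$. This gives independent standard Gaussian vectors $w_0,\dots,w_{T+1}$, possibly empty, such that $w_{\le t}$ and $o^0_{\le t}$ are affine functions of each other for $t\le T$. The last block $w_{T+1}$ is the noise that is never observed.

The cost is a convex quadratic polynomial in $(w,a)$, strictly convex in $a$. A Cholesky factorization in reverse order gives
\[
C=\|Ma+f(w)\|^2+q(w),
\]
where $M$ is lower triangular and invertible, $f$ is affine, and $q=\min_aC$ is a convex quadratic. Put $v_t=(Ma)_t+\E[f_t(w)\mid w_{\le t}]$. This change of variables and its inverse are causal. Hence policies correspond exactly to processes $v$ in which $v_t$ is a function of $w_{\le t}$ and the seed.

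We now have $C=\|v+L^\intercal w\|^2+q(w)$, where the blocks of $L$ satisfy $L_{st}=0$ for $s\le t$. Expanding,
\begin{equation}\label{normal}
C(w,v)=m+\ip{w}{Qw}-\Tr Q+2\ip{b}{w}+2\ip{w}{Lv}+\|v\|^2,\qquad Q\succeq LL^\intercal .
\end{equation}

Call $h=(h_t)$ \emph{predictable} if $h_t$ is a function of $w_{<t}$ and the seed. For every policy, $Lv$ is predictable. Integrating out $w_{T+1},\dots,w_0$ in turn gives, for predictable $h$,
\begin{equation}\label{mart}
\E e^{\ip{w}{h}-\|h\|^2/2}=1,\qquad \E\ip{w}{h}=0,\qquad \E\ip{w}{h}^2=\E\|h\|^2,
\end{equation}
the last two when $\E\|h\|^2<\infty$. The first identity for $h/\lambda$, together with $u_+\le e^u$, yields
\begin{equation}\label{absorb}
\E\left(2\ip{w}{h}-\|h\|^2/\lambda\right)_+\le2\lambda\qquad(\lambda>0).
\end{equation}

In particular $\E C=m+\E\|v\|^2$. Thus $v=0$ is the classical linear quadratic Gaussian (LQG) controller, and its cost has mean $m$ and variance
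\begin{equation}
\sigma^2=2\|Q\|_F^2+4\|b\|^2 .
\end{equation}
If $\sigma=0$, then $C=m+\|v\|^2$, so $v=0$ is optimal for every $\rho$ and our theorems are trivial. Otherwise we replace $C$ by $(C-m)/\sigma$ and $v$ by $v/\sqrt\sigma$, which preserves the form~(\ref{normal}). \emph{All lemmas and proofs below use the normalization $m=0$, $\sigma=1$.} It implies
\begin{equation}\label{norms}
\|L^\intercal L\|_F\le\|Q\|_F\le1,\qquad\|L\|\le1,\qquad\|b\|\le1 .
\end{equation}

\subsection{Multiplicative rewards}

The optimality of an affine policy in the next lemma is classical~\cite{Jacobson,Whittle,YaoSun}. We repeat the induction because we need a dimension-free bound on the value.

\begin{lemma}\label{lem_mul}
For each $\kappa>0$, some affine policy $v^\kappa$ maximizes $\E e^{-\kappa C}$ over all policies. The maximum lies in $[1,e^{\kappa^2/2}]$.
\end{lemma}

\begin{proof}
List the scalar components of $w_0,v_0,w_1,\dots,v_T,w_{T+1}$ in this order. As a function of the first $n$ of them, let $C_n$ be the minimum over the remaining ones of
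\[
C+\frac1{2\kappa}\,(\text{sum of squares of the remaining noise variables}).
\]
Since $C$ is convex and $C+\|w\|^2/(2\kappa)$ is strictly convex, $C_n$ is a convex quadratic and the minimizers are unique and affine.

By backward induction, the optimal conditional value after $n$ variables is a constant times $e^{-\kappa C_n}$. Indeed, if the $n$th variable is an action, its best choice is the affine minimizer of $C_n$, which gives $C_{n-1}$. If it is the noise variable $w^i$, let $d_i\ge0$ be the coefficient of $(w^i)^2$ in $C_n$. Gaussian integration turns $e^{-\kappa C_n}$ into $(1+2\kappa d_i)^{-1/2}e^{-\kappa C_{n-1}}$. Therefore
\[
\log\max\E e^{-\kappa C}=-\kappa C_0-\tfrac12\sum_i\log(1+2\kappa d_i).
\]

The quadratic part of $C$ is nonnegative, so $C_0\ge-\Tr Q-2\kappa\|b\|^2$. To compute $d_i$, set $w^i=1$, set the earlier variables to zero, and minimize the penalized quadratic part over the later ones. No term of~(\ref{normal}) couples $w^i$ to a later action. Hence, with $Q^{ik}$ the entries of $Q$,
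\[
Q^{ii}-2\kappa\sum_{k>i}(Q^{ik})^2\le d_i\le Q^{ii}.
\]
Using $\log(1+u)\ge u-u^2/2$ for $u\ge0$, the logarithm of the maximum is at most
\[
\kappa\sum_i(Q^{ii}-d_i)+\kappa^2\sum_id_i^2+2\kappa^2\|b\|^2\le\kappa^2\left(\|Q\|_F^2+2\|b\|^2\right)=\kappa^2/2 .
\]
The lower bound is Jensen's inequality for $v=0$.
\end{proof}

\subsection{A reward beyond both solutions}

Tuning $\kappa$, or any other choice of an affine policy, cannot achieve~(\ref{headline}). Let $C=w_0^2+a^2+(1+a+w_1)^2$, with $a$ chosen after $w_0$, and maximize $\Prob(C\le1)$. For $|w_0|<1$ put $r=(1-w_0^2)^{1/2}$. The conditional probability of success vanishes for $|a|\ge r$, and otherwise equals
\[
\Phi\big(\sqrt{r^2-a^2}-1-a\big)-\Phi\big(-\sqrt{r^2-a^2}-1-a\big).
\]
Its derivative at $a=0$ is negative. An optimal policy therefore has $0<|a|<r$ for almost all $|w_0|<1$, which no affine function of $w_0$ satisfies. The success probability of an affine policy is continuous in its two coefficients and vanishes at infinity. So a best affine policy exists, and it loses a positive amount.

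\section{A problem of bounded size as a general framework}
\label{sec_red}

For random costs with integrable negative parts, write $Z\lesssim_\eps Z'$ if
\[
\E\rho(Z)\ge\E\rho(Z')-\eps\quad\text{for every nonincreasing $1$-Lipschitz }\rho:\mathbb R\to\mathbb R.
\]
This holds whenever $\E(Z-Z')_+\le\eps$, and errors add along a chain of such relations.

A \emph{reduced problem} has independent standard Gaussian vectors $\zeta_0,\dots,\zeta_{K+1}$, a decision vector $\alpha=(\alpha_0,\dots,\alpha_K)$ confined to a ball centered at zero, and a cost $\hat C(\zeta,\alpha)$ that is a quadratic polynomial. Its policies choose $\alpha_j$ as a function of $\zeta_{\le j}$ and a seed.

\begin{theorem}\label{thm_red}
Given a system~(\ref{cost}),~(\ref{model}) and $\eps\in(0,1)$, one can construct in $\poly(N,1/\eps)$ operations a reduced problem with $\poly(1/\eps)$ scalar variables in total, such that:
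\begin{itemize}
\item[(i)] for every policy of the system, some policy of the reduced problem has $\hat C\lesssim_{\eps\sigma}C$;
\item[(ii)] for every policy of the reduced problem, some policy of the system has $C\lesssim_{\eps\sigma}\hat C$.
\end{itemize}
\end{theorem}

The reduced problem does not depend on $\rho$. Its error is measured against the standard deviation $\sigma$ of the LQG cost, which for long horizons is typically much smaller than the mean.

For the proof, fix $\delta>0$ such that $1/\delta\ge10$ is an integer. We first reduce the decisions and then the noise, each time with an error $O(\delta)$.

\subsection{Few decisions}

\begin{lemma}\label{lem_dec}
One can partition $\{0,\dots,T\}$ into intervals $\mathcal I_0,\dots,\mathcal I_K$, with first points $0=t_0<\dots<t_K$ and $K=O(\delta^{-6})$, and choose subspaces $\mathcal V_j$ of dimension at most $\delta^{-6}$, so that the following holds. For every policy $v$ there is a policy $v'$ such that $(v'_t)_{t\in\mathcal I_j}$ lies in $\mathcal V_j$ and is determined at time $t_j$, and
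\[
\|v'\|\le1/\delta,\qquad\E\big(C(w,v')-C(w,v)\big)_+=O(\delta).
\]
\end{lemma}

\begin{proof}
\emph{A causal contraction.} Let $J$ be the lower triangular matrix with $J+J^\intercal=L^\intercal L$. Its diagonal is nonnegative and $\|J\|_F\le1$. Define the lower triangular matrices
\[
S=(I+\delta^{-2}J)^{-1},\qquad\Gamma=I-S=\delta^{-2}JS.
\]
Expanding the square of $v=Sv+\Gamma v$ gives
\[
\|v\|^2=\|Sv\|^2+\delta^{-2}\|LSv\|^2+\|\Gamma v\|^2 .
\]
Hence $\|S\|\le1$ and
\begin{equation}\label{gamma}
\|\Gamma\|\le1,\qquad\|L(I-\Gamma)\|\le\delta,\qquad\|\Gamma\|_F\le\delta^{-2}.
\end{equation}

\emph{The intervals.} Give time $t$ the mass $\sum_s\|\Gamma_{ts}\|_F^2$. The total mass is at most $\delta^{-4}$. Start each interval at the first unused time, and append later times as long as its mass stays at most $\delta^2$. Each interval is a single point or has mass at most $\delta^2$. Two consecutive intervals have total mass above $\delta^2$, so $K\le2\delta^{-6}$.

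For each interval that is not a single point, set the $\mathcal I_j\times\mathcal I_j$ block of $\Gamma$ to zero. This is a block diagonal change of norm at most $\delta$. The rows in $\mathcal I_j$ now form a matrix $\Gamma_j$ that reads only $v_{\le t_j}$.

Let $\mathcal V_j$ be spanned by the leading $\delta^{-6}$ left singular vectors of $\Gamma_j$, or by all of them if there are fewer. Multiply $\Gamma_j$ on the left by the orthogonal projection onto $\mathcal V_j$. The squared operator norm of this second change, made for all $j$, is at most $\sum_j\delta^6\|\Gamma_j\|_F^2\le\delta^2$. The resulting matrix $\Gamma'$ satisfies $\|\Gamma'-\Gamma\|\le2\delta$. For $G=(1-3\delta)\Gamma'$ we obtain $\|G-\Gamma\|\le5\delta$ and
\begin{equation}\label{G}
\|G\|\le1-\delta,\qquad\|L(G-I)\|\le6\delta .
\end{equation}

\emph{The policy.} The part of $Gv$ in $\mathcal I_j$ lies in $\mathcal V_j$ and is known at time $t_j$. Let $v'$ equal $Gv$ until the first interval that would bring its total squared norm above $\delta^{-2}$, and let it be zero from that interval on. Put
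\[
z=Gv-v',\qquad h=L(G-I)v,\qquad\Xi=-2\ip{w}{Lz}-\|z\|^2 .
\]
Both $h$ and $Lz$ are predictable. Since $\|Gv\|^2=\|v'\|^2+\|z\|^2$ and $\|Gv\|^2\le(1-\delta)\|v\|^2$,
\[
C(w,v')-C(w,v)\le\left[2\ip{w}{h}-\tfrac\delta2\|v\|^2\right]+\left[\Xi-\tfrac\delta2\|v\|^2\right].
\]
By~(\ref{G}), $\frac\delta2\|v\|^2\ge\|h\|^2/(72\delta)$. So~(\ref{absorb}) bounds the expected positive part of the first bracket by $144\delta$.

The second bracket can be positive only if $z\ne0$, and then $\|v\|^2>\delta^{-2}$. Its positive part is therefore at most $(\Xi-\frac1{2\delta})_+\le2e^{\Xi/2-1/(4\delta)}$. By~(\ref{mart}) and $\|L\|\le1$ we have $\E e^{\Xi/2}\le1$, so this contributes at most $2e^{-1/(4\delta)}\le8\delta$.
\end{proof}

Write $v'=V\alpha$, where $\alpha_j$ lists coordinates in an orthonormal basis of $\mathcal V_j$. Then $V$ is an isometry and $\alpha$ has dimension $p=O(\delta^{-12})$. The matrix $\Lambda=LV$ has $\|\Lambda\|\le1$ and $\|\Lambda\|_F\le\sqrt p$.

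Regroup the noise as $x_0=w_0$ and $x_j=(w_t)_{t_{j-1}<t\le t_j}$, with $t_{K+1}=T+1$. As a vector, $x=w$. For the rest of this section, block indices refer to this grouping. The decision $\alpha_j$ follows $x_j$, and $\Lambda_{ij}=0$ for $i\le j$.

\subsection{Few noise variables}

Let $\gamma_j,\gamma'_j$, for $0\le j\le K+1$, be new independent standard normal numbers, which a controller can draw for itself. Let $\mathcal F_j$ be generated by $x_{\le j},\gamma_{\le j},\gamma'_{\le j}$ and a seed independent of all $x,\gamma,\gamma'$.

\begin{lemma}\label{lem_noise}
There are standard Gaussian vectors $\zeta_0,\dots,\zeta_{K+1}$ of total dimension $O(\delta^{-64})$, with $\zeta_j$ a function of $(x,\gamma,\gamma')_{\le j}$ that is independent of $\mathcal F_{j-1}$, and a cost
\begin{equation}\label{Chat}
\hat C(\zeta,\alpha)=\ip{\zeta}{\hat Q\zeta}-\Tr\hat Q+2\ip{\hat b}{\zeta}+2\ip{\zeta}{\hat L\alpha}+\|\alpha\|^2,
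\end{equation}
such that
\begin{equation}\label{coupling}
\E\sup_{\|\alpha\|\le1/\delta}\big|C(w,V\alpha)-\hat C(\zeta,\alpha)\big|=O(\delta).
\end{equation}
Moreover $\|\hat Q\|_F\le1$, $\|\hat L\|\le1$, $\|\hat b\|=O(1)$, and $\hat L_{ij}=0$ for $i\le j$.
\end{lemma}

\begin{proof}
Put $\tau=\delta^{28}$.

\emph{Step 1: removing the weak couplings between blocks.} Use the singular value decomposition to split $(Q_{ji})_{i<j}=X_j+Y_j$, where $X_j$ carries the singular values above $\tau$. Then
\[
\|Y_j\|\le\tau,\qquad X_j^\intercal Y_j=0,\qquad\sum_j\operatorname{rank}X_j\le\tau^{-2}.
\]
Let $Q^\circ$ be the symmetric matrix with diagonal blocks $Q_{jj}$ and with $(Q^\circ_{ji})_{i<j}=X_j$, so that $\|Q^\circ\|_F\le1$. With $h_j=Y_jx_{<j}$,
\[
\ip{x}{Qx}=\ip{x}{Q^\circ x}+2\sum_j\ip{x_j}{h_j}.
\]
The last sum need not be small. We detach it from the other terms by resampling one direction in each block.

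Let $\beta_j=\|Y_j\|_F$. If $\beta_j\ge\sqrt\tau$, then $h_j\ne0$ almost surely, and we put
\[
e_j=h_j/\|h_j\|,\qquad g_j=\ip{e_j}{x_j},\qquad y_j=x_j+(\gamma_j-g_j)e_j .
\]
Otherwise we put $e_j=0$, $g_j=\gamma_j$ and $y_j=x_j$. Given $\mathcal F_{j-1}$, the map $(x_j,\gamma_j)\mapsto(y_j,g_j)$ is orthogonal. Thus $(y_j,g_j,\gamma'_j)$ is standard Gaussian and independent of $\mathcal F_{j-1}$.

The variable $\|h_j\|^2$ has mean $\beta_j^2$ and variance $2\|Y_j^\intercal Y_j\|_F^2\le2\tau^2\beta_j^2$. It follows that $\E(\|h_j\|-\beta_j)^2\le2\tau^2$. This gives two estimates, the second for any fixed matrix $\Omega$:
\begin{equation}\label{spread}
\E\big(\ip{x_j}{h_j}-\beta_jg_j\big)^2\le2\tau,\qquad\big(\E\|\Omega e_j\|^2\big)^{1/2}\le3\sqrt\tau\,\|\Omega\|_F .
\end{equation}
Both are immediate if $\beta_j<\sqrt\tau$. Otherwise the first follows from $\ip{x_j}{h_j}=\|h_j\|g_j$. The second follows from $\beta_je_j=h_j+(\beta_j-\|h_j\|)e_j$ and $\E\|\Omega h_j\|^2=\|\Omega Y_j\|_F^2\le\tau^2\|\Omega\|_F^2$.

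Now replace $x_j$ by $y_j$ one block at a time, starting from the last. Regard $e_j$ as a vector of the whole noise space, and let $z=(x_{\le j},y_{>j})$. Replacing block $j$ changes $\ip{z}{Q^\circ z}$ by
\[
2(\gamma_j-g_j)\ip{Q^\circ e_j}{z}+(\gamma_j-g_j)^2\ip{e_j}{Q^\circ e_j}.
\]
Since $e_j$ lies in the range of $Y_j$, we have $X_j^\intercal e_j=0$. Hence $Q^\circ e_j$ vanishes in all blocks before $j$. It is $\mathcal F_{j-1}$-measurable, while $(x_j,y_{>j})$ is standard Gaussian and independent of $\mathcal F_{j-1}$. Therefore
\[
\E\ip{Q^\circ e_j}{z}^2=\E\|Q^\circ e_j\|^2\le9\tau .
\]
Also $\E[(\gamma_j-g_j)^2\mid\mathcal F_{j-1}]\le2$. By Cauchy--Schwarz, the change has expected absolute value $O(\sqrt\tau)$.

In the same way,~(\ref{spread}) gives $\E|\ip{b}{y-x}|=O(\delta^{-6}\sqrt\tau)$ and $\E\|\Lambda^\intercal(y-x)\|=O(\delta^{-6}\sqrt{p\tau})$. Consequently, in the sense of~(\ref{coupling}), $C(w,V\alpha)$ is within $O(\delta^{-13}\sqrt\tau)=O(\delta)$ of
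\begin{equation}\label{Ccirc}
\ip{y}{Q^\circ y}-\Tr Q^\circ+2\ip{b}{y}+2\ip{y}{\Lambda\alpha}+\|\alpha\|^2+2\sum_j\beta_jg_j .
\end{equation}

\emph{Step 2: splitting each block.} Let $\mathcal E_j$ be the subspace of block $j$ spanned by
\begin{itemize}
\item the columns of $X_j$, and the $j$th blocks of the rows of $X_i$ for $i>j$;
\item the $j$th blocks of $b$ and of the columns of $\Lambda$;
\item the eigenvectors of $Q_{jj}$ with eigenvalues above $\tau$.
\end{itemize}
Its dimension is at most $2\tau^{-2}+p+1$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal E_j+Q_{jj}\mathcal E_j+\dots+Q_{jj}^k\mathcal E_j$. Since $(I-\Pi_k)Q_{jj}\Pi_k=(\Pi_{k+1}-\Pi_k)Q_{jj}\Pi_k$, we have
\[
\sum_{k\ge0}\|(I-\Pi_k)Q_{jj}\Pi_k\|_F^2\le\|Q_{jj}\|_F^2 .
\]
Choose $k<\delta^{-2}$ whose term is at most $\delta^2\|Q_{jj}\|_F^2$, and put $P_j=\Pi_k$. Its rank is $O(\delta^{-58})$.

Let $P$ be block diagonal with blocks $P_j$, and let $\Theta_j=(I-P_j)Q_{jj}(I-P_j)$. By the choice of $\mathcal E_j$, we have $0\preceq\Theta_j\preceq\tau I$, $Pb=b$ and $P\Lambda=\Lambda$. Also $PQ^\circ P$ has the same off-diagonal blocks as $Q^\circ$. Thus
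\[
\ip{y}{Q^\circ y}=\ip{Py}{Q^\circ Py}+\sum_j\ip{y_j}{\Theta_jy_j}+2\sum_j\ip{(I-P_j)y_j}{Q_{jj}P_jy_j}.
\]
The last term is a sum of independent centered variables and has $L^2$ norm at most $2\delta$. We drop it.

\emph{Step 3: replacing the remainder by one normal variable.} Put
\begin{equation}\label{D}
D_j=\ip{y_j}{\Theta_jy_j}-\Tr\Theta_j+2\beta_jg_j+\sqrt\tau\,\gamma'_j .
\end{equation}
The extra terms $\sqrt\tau\gamma'_j$ change~(\ref{Ccirc}) by $O(\delta)$ in $L^2$. The variable $D_j$ is independent of $P_jy_j$ and has a continuous, strictly increasing distribution function $F_j$. Its variance $\sigma_j^2=2\|\Theta_j\|_F^2+4\beta_j^2+\tau$ satisfies $\sigma_j\ge\sqrt\tau$ and $\sum_j\sigma_j^2=O(1)$.

We use the Berry--Esseen theorem in its uniform and $L^1$ forms~\cite{CGS}. Suppose that a sum of independent centered variables has variance $s^2$ and distribution function $F$, and that the third absolute moments of its terms add up to $\mu_3$. Then $|F(u)-\Phi(u/s)|$ has supremum $O(\mu_3/s^3)$ and integral $O(\mu_3/s^2)$.

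Diagonalize $\Theta_j$ and split the Gaussian terms of~(\ref{D}) into many small independent pieces. Then $\mu_3=O(\tau\sigma_j^2)$. The standard normal variable $\eta_j=\Phi^{-1}(F_j(D_j))$ is an increasing function of $D_j$, so $\E|D_j-\sigma_j\eta_j|$ equals the integral just mentioned. We obtain
\begin{equation}\label{BE}
\sup_u|F_j(\sigma_ju)-\Phi(u)|=O(\sqrt\tau),\qquad\E|D_j-\sigma_j\eta_j|=O(\tau).
\end{equation}

Let $\zeta_j$ consist of $\eta_j$ and the coordinates of $P_jy_j$ in an orthonormal basis of the range of $P_j$. Define
\[
\hat C=\ip{Py}{Q^\circ Py}-\Tr(PQ^\circ P)+2\ip{b}{Py}+\sum_j\sigma_j\eta_j+2\ip{Py}{\Lambda\alpha}+\|\alpha\|^2 .
\]
This has the form~(\ref{Chat}) with the stated bounds. Since $\Tr Q^\circ=\Tr(PQ^\circ P)+\sum_j\Tr\Theta_j$, the three steps give~(\ref{coupling}).
\end{proof}

\subsection{Transfer of policies}

\begin{proof}[Proof of Theorem~\ref{thm_red}]
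Take the cost~(\ref{Chat}) with the constraint $\|\alpha\|\le1/\delta$, where $\delta$ is a sufficiently small multiple of $\eps$. Its coefficients were obtained by $\poly(N,1/\delta)$ operations of linear algebra.

For (ii), the controller knows $\zeta_{\le j}$ at time $t_j$. It can therefore run the reduced policy and apply $v=V\alpha$, and~(\ref{coupling}) bounds the error.

For (i), Lemma~\ref{lem_dec} and~(\ref{coupling}) give $\mathcal F_j$-measurable decisions $\alpha_j$ with $\|\alpha\|\le1/\delta$ and $\hat C(\zeta,\alpha)\lesssim_{O(\delta)}C(w,v)$. These decisions may use more information than $\zeta_{\le j}$. However, $\zeta_j$ is independent of $(\zeta_{<j},\alpha_{<j})$. Drawing each $\alpha_j$ from its conditional law given $(\zeta_{\le j},\alpha_{<j})$ therefore defines a randomized reduced policy with the same joint law of $(\zeta,\alpha)$.
\end{proof}

\section{Solving the general problem}
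\label{sec_alg}

The conditional value-at-risk at level $\vartheta\in(0,1)$ is
$\mathrm{CVaR}_\vartheta(Z)=\inf_u\{u+\E(Z-u)_+/\vartheta\}$.

\begin{theorem}\label{thm_alg}
Given a system~(\ref{cost}),~(\ref{model}) and $\eps\in(0,1)$, a deterministic algorithm computes in $\poly(N)+2^{\poly(1/\eps)}$ operations a policy $\hat\pi$ with any chosen one of the following guarantees.
\begin{itemize}
\item[(a)] For a given nonincreasing $\rho$ with values in $[0,1]$: $\ \E\rho(C^{\hat\pi})\ge\OPT(\rho)-\eps$.
\item[(b)] For a given nonincreasing $1$-Lipschitz $\rho$: $\ \E\rho(C^{\hat\pi})\ge\OPT(\rho)-\eps\sigma$.
\item[(c)] For a given $\vartheta$: $\ \mathrm{CVaR}_\vartheta(C^{\hat\pi})\le\inf_\pi\mathrm{CVaR}_\vartheta(C^\pi)+\eps\sigma/\vartheta$.
\end{itemize}
The policy is the LQG controller plus a correction, which is read from a table at $\poly(1/\eps)$ fixed times. Running it takes $\poly(N,1/\eps)$ operations and $\poly(1/\eps)$ independent normal random numbers.
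\end{theorem}

We prove (b) and (c) first. In each part it suffices to obtain the bound with $O(\eps)$ in place of $\eps$.

\subsection{Lipschitz rewards and conditional value-at-risk}
\label{sec_lip}

We discretize the reduced problem. Round each coordinate of a decision toward zero to a multiple of $\delta/p$. The result $\bar\alpha$ satisfies $\|\bar\alpha\|\le\|\alpha\|$ and $\|\bar\alpha-\alpha\|\le\delta$. The cost thus increases by at most $2\ip{\zeta}{\hat L(\bar\alpha-\alpha)}$, whose $L^2$ norm is at most $2\delta$ by~(\ref{mart}) applied to $\zeta$.

Round each scalar noise variable $\zeta^i$ toward zero to a point $\bar\zeta^i$ of $\delta^2\mathbb Z\cap[-\delta^{-2},\delta^{-2}]$. This rounding is odd, takes $O(\delta^{-4})$ values, and satisfies $|\zeta^i-\bar\zeta^i|\le\delta^2(1+|\zeta^i|^2)$. Define
\[
\bar C(\bar\zeta,\alpha)=\ip{\bar\zeta}{\hat Q\bar\zeta}-\E\ip{\bar\zeta}{\hat Q\bar\zeta}+2\ip{\hat b}{\bar\zeta}+2\ip{\bar\zeta}{\hat L\alpha}+\|\alpha\|^2 .
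\]
The variables $\zeta^i\zeta^k-\bar\zeta^i\bar\zeta^k$ with $i\le k$ have $L^2$ norm $O(\delta^2)$. They are pairwise uncorrelated, by independence and symmetry under sign changes. Hence the centered quadratic terms of $\hat C$ and $\bar C$ differ by $O(\delta^2\|\hat Q\|_F)$ in $L^2$.

The remaining difference is $2\ip{\zeta-\bar\zeta}{\hat b+\hat L\alpha}$. Its first factor has independent centered coordinates of $L^2$ norm $O(\delta^2)$, and its second is predictable with norm $O(1/\delta)$. For every reduced policy we conclude that
\begin{equation}\label{round}
\|\hat C(\zeta,\alpha)-\bar C(\bar\zeta,\alpha)\|_2=O(\delta).
\end{equation}

The rounded noise and the rounded decisions with $\|\alpha\|\le1/\delta$ form a decision tree with $2^{\poly(1/\delta)}$ nodes. Its transition probabilities are products of differences of values of $\Phi$. Backward induction finds the maximum $\overline{\OPT}(\rho)$ of $\E\rho(\bar C)$ and a table attaining it. Since $\bar\zeta_j$ is independent of everything before it, this value also bounds every reduced policy with rounded decisions.

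Let $\rho$ be nonincreasing and $1$-Lipschitz. Theorem~\ref{thm_red}(i) and the two roundings give
\begin{equation}\label{upper}
\OPT(\rho)\le\overline{\OPT}(\rho)+O(\delta).
\end{equation}
By~(\ref{coupling}) and~(\ref{round}), running the table on the system with $v=V\alpha$ gives
\begin{equation}\label{lower}
\E\rho(C)\ge\overline{\OPT}(\rho)-O(\delta).
\end{equation}

The controller need not evaluate $F_j$, because it can use $D_j/\sigma_j$ in place of $\eta_j$. For each $u$, the events $\{\eta_j\le u\}$ and $\{D_j/\sigma_j\le u\}$ are nested, so by~(\ref{BE}) they differ with probability $O(\sqrt\tau)$. Sum over all $j$ and all rounding thresholds. The resulting decisions $\alpha'$ differ from $\alpha$ with probability $O(\delta^{-10}\sqrt\tau)=O(\delta^4)$. Then~(\ref{mart}) gives
\[
\E|C(w,V\alpha')-C(w,V\alpha)|\le2\big(\E\|\alpha'-\alpha\|^2\big)^{1/2}+\delta^{-2}\,\Prob(\alpha'\ne\alpha)=O(\delta),
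\]
so~(\ref{lower}) persists. This policy is $\hat\pi$. It uses only linear algebra, rounding and the table. Part (b) follows with $\delta$ of order $\eps$.

For (c), the bounds~(\ref{upper}) and~(\ref{lower}) hold uniformly for the functions $\rho_u(\cdot)=-(\cdot-u)_+$. It therefore suffices to minimize $u-\overline{\OPT}(\rho_u)/\vartheta$ over $u$ and to use the corresponding table. For each fixed table the best $u$ is a quantile of $\bar C$. So we need only try the $2^{\poly(1/\delta)}$ values of $\bar C$ at the leaves of the tree.

\subsection{Stability under a shift of the cost}

A general $\rho$ may jump, so a small error in the cost may be a large error in the reward. Without control, this is excluded by the Carbery--Wright inequality~\cite{CW}: a nonzero polynomial $\chi$ of degree at most two in Gaussian variables satisfies
\begin{equation}\label{CW}
\Prob\big(|\chi|\le u\|\chi\|_2\big)=O(\sqrt u)\qquad(u>0).
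\end{equation}
Under a nonlinear policy the cost is not a polynomial, and it can even have atoms. We show that the optimal value is nevertheless stable.

The multiplicative solution supplies a favorable law for the noise, under which the cost is lower than any policy can typically achieve. We move a small step toward that law. The interpolation of triangular transport maps and the convexity of entropy along it are familiar from transport inequalities~\cite{Talagrand,McCann}.

\begin{lemma}\label{lem_shift}
Let $\eps\in(0,1)$ and $\Delta=\eps^{17}$. For every policy $v$ there is a policy $v'$ such that, for all nonincreasing $\rho:\mathbb R\to[0,1]$,
\[
\E\rho\big(C(w,v')+\Delta\big)\ge\E\rho\big(C(w,v)\big)-O(\eps).
\]
\end{lemma}

\begin{proof}
\emph{The favorable law.} Put $\kappa=\eps^{-5}$ and $C^*(w)=C(w,v^\kappa(w))$, and define $c$ by $e^{-\kappa c}=\E e^{-\kappa C^*}$. By Lemma~\ref{lem_mul}, $c\le0$. The function $\chi=-\kappa(C^*-c)$ is a concave quadratic with $\E e^\chi=1$. Hence $d\mathbb Q=e^\chi d\Prob$ is a nondegenerate Gaussian law for $w$. Write it as the law of $\Psi(w)=\Omega w+\mu$, with $\Omega$ lower triangular with positive diagonal.

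Jensen's inequality and Lemma~\ref{lem_mul}, applied with $2\kappa$, bound its relative entropy:
\begin{equation}\label{entropy}
\mathrm{KL}(\mathbb Q\|\Prob)=\E_{\mathbb Q}\chi\le\log\E e^{2\chi}=2\kappa c+\log\E e^{-2\kappa C^*}\le2\kappa^2 .
\end{equation}

Next we show that $\nu=\|C^*-c\|_2$ is at least $1/10$. We have $\E\|v^\kappa\|^2=\E C^*\le\E(C^*-c)\le\nu$. Since $v^\kappa$ is a Gaussian vector, the standard deviation of $\|v^\kappa\|^2$ is at most $\sqrt2\,\E\|v^\kappa\|^2$. Taking standard deviations in
\[
C(w,0)=C^*-2\ip{w}{Lv^\kappa}-\|v^\kappa\|^2
\]
gives $1\le\nu+2\sqrt\nu+\sqrt2\,\nu$. Thus $\nu\ge1/10$ and $\|\chi\|_2\ge\kappa/10$.

\emph{It beats every policy.} Let $\ell=\log(1/\eps)$, so that $\ell+1\le1/\eps$. By~(\ref{CW}),
\[
\mathbb Q(\chi\le\ell+1)\le e^{-\ell-1}+e^{\ell+1}\,\Prob(|\chi|\le\ell+1)\le\eps+O\big(\eps^{-1}(\eps\kappa)^{-1/2}\big)=O(\eps).
\]
So $C^*(\Psi(w))\le c-(\ell+1)/\kappa$ except with probability $O(\eps)$. On the other hand, the optimality of $v^\kappa$ gives $\E e^{-\kappa(C(w,v)-c)}\le1$. By Markov's inequality, $C(w,v)\ge c-\ell/\kappa$ except with probability at most $\eps$. Together, with probability $1-O(\eps)$,
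\begin{equation}\label{gap}
C^*(\Psi(w))\le C(w,v(w))-1/\kappa .
\end{equation}
Here and below we suppress the seed of $v$.

\emph{A small step.} Put $\lambda=\eps^{12}$ and $\Psi_\lambda(w)=(1-\lambda)w+\lambda\Psi(w)$. This is an invertible lower triangular affine map. Define $v'$ by
\[
v'(\Psi_\lambda(w))=(1-\lambda)v(w)+\lambda v^\kappa(\Psi(w)).
\]
It is a policy, because $\Psi$ and $\Psi_\lambda^{-1}$ are lower triangular. Since $C$ is jointly convex and $\lambda/\kappa=\Delta$, the event~(\ref{gap}) implies
\[
C\big(\Psi_\lambda(w),v'(\Psi_\lambda(w))\big)\le(1-\lambda)C(w,v(w))+\lambda C^*(\Psi(w))\le C(w,v(w))-\Delta .
\]

It remains to compare the laws of $\Psi_\lambda(w)$ and $w$. The relative entropy of the law of $\Omega w+\mu$ with respect to $\Prob$ is
\[
\tfrac12\left(\|\Omega\|_F^2+\|\mu\|^2-\dim w\right)-\sum_i\log\Omega^{ii}.
\]
This is convex in $(\Omega,\mu)$ and vanishes at $(I,0)$. By~(\ref{entropy}), the law of $\Psi_\lambda(w)$ has relative entropy at most $2\lambda\kappa^2$. Pinsker's inequality bounds its total variation distance from $\Prob$ by $\kappa\sqrt\lambda=\eps$. Replacing $\Psi_\lambda(w)$ by $w$ thus changes the expectation of a $[0,1]$-valued function by at most $\eps$.
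\end{proof}

\subsection{Arbitrary bounded rewards}

We can now prove Theorem~\ref{thm_alg}(a). Let $\tilde\rho$ be the piecewise linear function with $\tilde\rho(k\Delta/2)=\rho((k+1)\Delta/2)$ for all integers $k$. It is nonincreasing and $(2/\Delta)$-Lipschitz, and
\[
\rho(u+\Delta)\le\tilde\rho(u)\le\rho(u).
\]
Apply Sec.~\ref{sec_lip} to $(\Delta/2)\tilde\rho$, with $\delta$ of order $\eps\Delta=\eps^{18}$. The resulting policy satisfies
\[
\E\rho(C^{\hat\pi})\ge\E\tilde\rho(C^{\hat\pi})\ge\OPT(\tilde\rho)-O(\eps)\ge\OPT\big(\rho(\cdot+\Delta)\big)-O(\eps)\ge\OPT(\rho)-O(\eps),
\]
where the last step is Lemma~\ref{lem_shift}. The number of operations is
\[
\poly(N,1/\delta)+2^{\poly(1/\delta)}\le\poly(N)+2^{\poly(1/\eps)}.
\]
This completes the proof of Theorem~\ref{thm_alg}.

\section{Conclusion}
\label{sec_con}

For linear Gaussian systems with quadratic rewards, the general problem of Ref.~\cite{YaoSun} is solvable to any fixed precision in polynomial time whenever the accumulation has a bounded or Lipschitz scale. This holds with noisy observations and against all nonlinear policies. Both classical solutions enter the proof. The additive one gives the coordinates in which the problem can be compressed, and the multiplicative one makes the guarantee independent of the regularity of the reward.

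The exponents are large and we have not optimized them: the proof of Theorem~\ref{thm_red} gives $O(\eps^{-64})$ variables. The result therefore shows that the problem has no curse of dimensionality at fixed precision, but it is not a practical design method. We do not know whether the dependence on $1/\eps$ can be made polynomial.

\end{document}
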